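# Stability and Existence of Solutions for Almost All Weak Bilevel Optimization Problems: The Exact Range of Hölder Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Keraoui, Saissi and Aboussoror proved that a weak (pessimistic) bilevel problem $(S)$ has solutions, obtained as limits of solutions of regularized perturbed problems $(S_n)$, under two assumptions linking the objectives of the two players. We determine when these assumptions can be deleted. In their sequential setting we replace them by a weaker condition, which is also necessary for stability when the data are continuous on compact metric spaces. Next, let the leader's set be compact in $\mathbb R^d$, let the follower's set be compact metric, and let the leader's and the follower's objectives be Hölder continuous with exponents $\alpha$ and $\beta$ in $[0,1]$. If $\alpha<\beta$ or $0<\alpha=\beta<1$, then for almost every pair of objectives, in the sense of prevalence, $(S)$ has a unique solution, and the solutions of $(S_n)$ converge to it for every admissible perturbation and all vanishing tolerances. For all other exponents, even solvability fails to be prevalent, provided that the leader's set contains a segment and the follower has at least two strategies.

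**Keywords.** Bilevel optimization; Hölder continuity; Prevalence; Stability analysis.

**2020 Mathematics Subject Classification.** 90C31, 91A65, 49K40, 28C20.

## 1. Introduction

Let $X$ and $Y$ be nonempty sequentially compact Hausdorff spaces, and let $F,f:X\times Y\to\mathbb R$. We study the weak bilevel optimization problem

$$(S):\qquad \min_{x\in X}w(x),\qquad w(x)=\sup_{y\in\mathscr M(x)}F(x,y),$$

where $\mathscr M(x)$ is the solution set of the lower level problem

$$\mathscr P(x):\qquad \min_{y\in Y}f(x,y).$$

In the underlying game, a leader commits to $x$, a follower answers with a point of $\mathscr M(x)$, and the leader guards against the worst answer. If the leader may choose the answer, we obtain the strong (optimistic) problem, in which $F$ is minimized over the graph of $\mathscr M$. For continuous data on compact metric spaces, the strong problem is solvable. The function $w$, however, is in general only upper semicontinuous, and $(S)$ may have no solution.

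Let us review the known remedies. Existence has been obtained under structural assumptions, such as weak analyticity [15] or convexity [1]. Recent convergence theorems for relaxation and penalty schemes assume that $w$ is lower semicontinuous; see Parra and Salas [18, Theorem 5.2] and Cao, Zeng, Zeng and Zhang [6, Theorem 2]. Another approach is to weaken the solution concept, as with the viscosity solutions of Lignola and Morgan [13] and the lower Stackelberg equilibria studied by Caruso, Ceparano and Morgan [7].

Our starting point is the theorem of Keraoui, Saissi and Aboussoror [12, Theorem 4.1]. They perturb both objectives and replace $\mathscr M(x)$ by the sequential closure of a set of strict $\varepsilon_n$-solutions, a regularization going back to Loridan and Morgan [14]. They show that solutions of the resulting problems $(S_n)$ have subsequential limits and that these limits solve $(S)$. No relation between $\varepsilon_n$ and the size of the perturbation is required. The price is a pair of assumptions linking the two levels. We shall see that these force every optimal answer of the follower to maximize $F(x,\cdot)$ over all of $Y$.

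There are also results on typical problems. Generic well-posedness in the sense of Baire category, and variational principles for sup-inf problems, are studied in [11, 10]. In generic finite games with mixed commitments, the optimistic and pessimistic values agree [20]. Nevertheless, for almost all such games, an optimal commitment that is not pure leaves the follower with an optimal answer that harms the leader [5]. Thus genericity alone does not remove the ties that obstruct attainment.

In this paper we improve the theorem of [12] in three steps.

1. In the setting of [12], the linking assumptions can be replaced by a weaker condition (T) on $F$ and $f$ alone. For continuous data on compact metric spaces, (T) is also necessary for stability under all admissible perturbations (Theorem 3.1).
2. Let $X\subset\mathbb R^d$ be compact and $Y$ be compact metric. Let $F$ and $f$ be continuous, with $f$ Hölder continuous in $x$, uniformly in $y$. We add explicit, arbitrarily small random costs $\xi(x)$ to $F$ and $\zeta(y)$ to $f$. Almost surely, the new problem has a unique solution, which is stable under all admissible perturbations (Theorem 4.1). Its marginal function need not be lower semicontinuous.
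3. On such sets, a unique stable solution exists for almost every $(F,f)\in C^{0,\alpha}\times C^{0,\beta}$ when
$$\alpha<\beta\quad\text{or}\quad 0<\alpha=\beta<1.$$
If $X$ contains a segment and $Y$ has at least two points, then for all other $\alpha,\beta\in[0,1]$ solvability itself is not prevalent (Theorem 5.1).

The third statement is our main result. In each of these spaces, the linking assumptions of [12] can hold only on a negligible set of data. We know of no earlier prevalence theorem for $(S)$ in these spaces, nor of the threshold above.

Several tools are borrowed. Prevalence is due to Hunt, Sauer and Yorke [9]. Rough series and processes are standard for proving prevalence in spaces of continuous or Hölder functions [8, 4, 2], and prevalent uniqueness of optimizers appears in [16]. Lemma 4.1 is a three-point relative of the isolation lemma of Mulmuley, Vazirani and Vazirani [17]. The integral of second differences in Proposition 4.1 is that of Marcinkiewicz [19, Chapter VIII]. The first step above is elementary and builds on an idea from [7] (see Remark 3.1).

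Section 2 fixes the terminology. Section 3 treats the problems $(S_n)$. Section 4 proves almost sure existence, Section 5 determines the range of exponents, and Section 6 concludes.

## 2. Preliminaries

We write

$$v(x)=\inf_{y\in Y}f(x,y),\qquad \varphi(x)=\inf_{y\in\mathscr M(x)}F(x,y),\qquad m=\inf_{x\in X}w(x).$$

For sets $A_n$, $\limsup_nA_n$ is the set of limits of sequences $x_{n_k}\in A_{n_k}$ with $n_1<n_2<\cdots$. An *$\varepsilon$-minimizer* of a function is a point where its value exceeds the infimum by at most $\varepsilon$. If $X,Y$ are compact metric and $F,f$ are continuous, then $\mathscr M$ has nonempty values and a compact graph, and $\varphi$ is lower semicontinuous.

We equip $\mathbb R^d$ with the maximum norm, and products of metric spaces with the maximum metric. For a compact metric space $Z$ and $0<\alpha\le1$, $C^{0,\alpha}(Z)$ is the Banach space of $\alpha$-Hölder functions, normed by the sum of the supremum norm and the Hölder constant. We set $C^{0,0}(Z)=C(Z)$ and

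$$E_{\alpha,\beta}=C^{0,\alpha}(X\times Y)\times C^{0,\beta}(X\times Y).$$

**Definition 2.1.** ([9]) A subset of a Banach space $E$ is *prevalent* if it contains a Borel set $\mathscr A$ for which there is a compactly supported Borel probability measure $\mu$ on $E$ with
$$\mu\{z:z_0+z\in\mathscr A\}=1\qquad\text{for every }z_0\in E.$$
We then say that *almost every* element belongs to the subset. The complement of a prevalent set is called *shy*.

**Remark 2.1.** In finite dimension, prevalent sets are those of full Lebesgue measure, and prevalent sets are always dense [9]. A set that contains a translate of every compact set is not shy, since it contains a translate of the support of any candidate $\mu$.

## 3. Stability of the Regularized Perturbed Problems

### 3.1. The regularization and its assumptions

Let $F_n,f_n:X\times Y\to\mathbb R$, and let $\varepsilon_n>0$ tend to $0$. Put $v_n(x)=\inf_Yf_n(x,\cdot)$, and let $R_n(x)$ be the sequential closure of $\{y:f_n(x,y)<v_n(x)+\varepsilon_n\}$. The problems of [12] are

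$$(S_n):\qquad \min_{x\in X}w_n(x),\qquad w_n(x)=\sup_{y\in R_n(x)}F_n(x,y).$$

We call the scheme $(F_n,f_n,\varepsilon_n)$ *admissible* if the following assumptions hold.

- **(H1)** If $x_n\to x$ and $y\in Y$, then $\limsup_n f_n(x_n,y_n)\le f(x,y)$ for some sequence $y_n\to y$.
- **(H2)** If $(x_n,y_n)\to(x,y)$, then $\liminf_n f_n(x_n,y_n)\ge f(x,y)$.
- **(H3)** If $(x_n,y_n)\to(x,y)$, then $F_n(x_n,y_n)\to F(x,y)$.
- **(H4)** Each $f_n(x,\cdot)$ is sequentially lower semicontinuous.

These are (3.4), (3.5), (4.1) and (3.6) in [12]. They hold, for instance, when continuous functions $F_n,f_n$ converge uniformly to $F,f$. The linking assumptions, (3.7) and (3.8) in [12], are as follows.

- **(L1)** If $x_n\to x$ and $y\in Y$, then $\limsup_n f_n(x_n,y_n)\le-F(x,y)$ for some sequence $(y_n)$ in $Y$.
- **(L2)** If $(x_n,y_n)\to(x,y)$, then $\liminf_n f_n(x_n,y_n)\ge-F(x,y)$.

Theorem 4.1 of [12] assumes admissibility, (L1), (L2), and semicontinuity properties of each $F_n$ and $f_n$. It concludes that
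$$\emptyset\ne\limsup_n\operatorname{Argmin}S_n\subset\operatorname{Argmin}S.$$
Those semicontinuity properties make each $(S_n)$ solvable [12, Theorem 3.1]. In particular, $(S_n)$ is solvable if $F_n$ and $f_n$ are continuous.

For an admissible scheme, $v_n$ is finite and
$$\emptyset\neq R_n(x)\subset\{y:f_n(x,y)\le v_n(x)+\varepsilon_n\}.$$
Assumptions (H1)–(H3) pass to subsequences, since missing terms can be filled in with the limit point. By (H3) and sequential compactness, the $F_n$ are uniformly bounded for large $n$. Hence there are sequences $(x_n)$ with $w_n(x_n)-\inf_Xw_n\to0$. We call them *asymptotically optimal*. Every sequence of solutions of $(S_n)$ is one.

### 3.2. Convergence results

**Lemma 3.1.** *Let the scheme be admissible, and let $x_n\to x$ along an infinite set of indices. Along this set, every subsequential limit of points $y_n\in R_n(x_n)$ belongs to $\mathscr M(x)$, and*
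$$\varphi(x)\le\liminf_n w_n(x_n)\le\limsup_n w_n(x_n)\le w(x).$$
*In particular, $\mathscr M(x)\neq\emptyset$.*

*Proof.* Suppose that $y_n\to y$ along a subsequence. Given $z\in Y$, choose $z_n\to z$ by (H1). Then
$$f(x,y)\le\liminf_n f_n(x_n,y_n)\le\limsup_n\big(f_n(x_n,z_n)+\varepsilon_n\big)\le f(x,z),$$
so $y\in\mathscr M(x)$. Now choose $y_n\in R_n(x_n)$ with $w_n(x_n)-F_n(x_n,y_n)\to0$. Every subsequence has a further subsequence along which $y_n\to y\in\mathscr M(x)$. Along it, $w_n(x_n)\to F(x,y)\in[\varphi(x),w(x)]$. □

Set $\mathscr L=\{x\in X:\varphi(x)\le m\}$, and consider the condition

- **(T)** $w(x)=m$ for every $x\in\mathscr L$.

**Theorem 3.1.**

*i) For an admissible scheme, every subsequential limit of an asymptotically optimal sequence lies in $\mathscr L$. If (T) holds, then $(S)$ has a solution, all these limits solve $(S)$, and $\limsup_n\operatorname{Argmin}S_n\subset\operatorname{Argmin}S$.*

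*ii) Let $X,Y$ be compact metric spaces, let $F,f$ be continuous, and let $\bar x\in\mathscr L$. For any positive $\varepsilon_n\to0$, there are continuous $F_n,f_n$ converging uniformly to $F,f$ such that $\limsup_n\operatorname{Argmin}S_n=\{\bar x\}$. Hence, for such data, the inclusion in i) holds for all admissible schemes if and only if (T) holds.*

*Proof.* i) Let $x_n\to\bar x$ along a subsequence of an asymptotically optimal sequence. For every $x\in X$, Lemma 3.1 gives
$$\varphi(\bar x)\le\liminf_n w_n(x_n)\le\limsup_n w_n(x)\le w(x).$$
Thus $\bar x\in\mathscr L$. Such limits exist by sequential compactness, and a subsequence of exact solutions can be completed to an asymptotically optimal sequence. The remaining assertions follow.

ii) Choose $\bar y\in\mathscr M(\bar x)$ with $F(\bar x,\bar y)=\varphi(\bar x)$. Put
$$\rho_n(x)=(1-n\operatorname{dist}(x,\bar x))_+,\qquad \delta_n=\varepsilon_n+\max\{F(\bar x,y)-F(\bar x,\bar y):\operatorname{dist}(y,\bar y)\le\sqrt{\varepsilon_n}\},$$
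so that $\delta_n\to0$. Define
$$f_n=f+\sqrt{\varepsilon_n}\,\rho_n(x)\operatorname{dist}(y,\bar y),\qquad F_n=F-\delta_n\rho_n(x).$$
Every $y\in R_n(\bar x)$ satisfies $\operatorname{dist}(y,\bar y)\le\sqrt{\varepsilon_n}$, so $w_n(\bar x)\le\varphi(\bar x)-\varepsilon_n<m$. If $\rho_n(x)=0$, then $R_n(x)\supset\mathscr M(x)$ and $w_n(x)\ge w(x)\ge m$. Therefore the nonempty set $\operatorname{Argmin}S_n$ lies within distance $1/n$ of $\bar x$. □

**Remark 3.1.** The pairs $(x,y)$ with $y\in\mathscr M(x)$ and $F(x,y)\le m$ are the lower Stackelberg equilibria. That they capture limits of perturbed pessimistic solutions is shown in [7]. The first assertion of i) is the version of this fact for $(S_n)$.

The next proposition shows that Theorem 3.1 contains the inclusion and the existence statement of [12, Theorem 4.1].

**Proposition 3.1.** *If an admissible scheme satisfies (L1) and (L2), then*
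$$F(x,y)=\max_{z\in Y}F(x,z)=-v(x)\qquad\text{for all }x\in X,\ y\in\mathscr M(x).$$
*In particular, $\varphi=w$ and (T) holds.*

*Proof.* Take the constant sequence $x_n=x$. By (H1) and (L2), $-F(x,y)\le f(x,y)$ for every $y$. Given $z\in Y$, choose $(z_n)$ by (L1) and extract a subsequence converging to some $z'$. By (H2), $v(x)\le f(x,z')\le-F(x,z)$. Hence $F(x,z)\le-v(x)\le F(x,y)$ for all $z\in Y$ and $y\in\mathscr M(x)$. □

**Remark 3.2.** Fix $x_0\in X$. In $E_{\alpha,\beta}$, the equation $\max_YF(x_0,\cdot)+v(x_0)=0$ defines a closed set that meets each line $\{(F+c,f):c\in\mathbb R\}$ exactly once. So the data covered by [12, Theorem 4.1] form a shy, nowhere dense set.

For the rest of the paper, $X$ and $Y$ are compact metric spaces and $F,f$ are continuous.

**Definition 3.1.** The pair $(F,f)$ is *tie-free* if the strong problem has exactly one solution $(\bar x,\bar y)$ and $\mathscr M(\bar x)=\{\bar y\}$.

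**Proposition 3.2.**

*i) If $(F,f)$ is tie-free, then $\operatorname{Argmin}S=\{\bar x\}$. Moreover, for every admissible scheme, every asymptotically optimal sequence $(x_n)$, and all $y_n\in R_n(x_n)$,*
$$x_n\to\bar x,\qquad y_n\to\bar y,\qquad w_n(x_n)\to m.\tag{1}$$

*ii) The tie-free pairs form a $G_\delta$ subset of $E_{0,0}$.*

*Proof.* i) We have $w(\bar x)=\varphi(\bar x)<\varphi(x)\le w(x)$ for $x\ne\bar x$. Thus $m=w(\bar x)$ and $\mathscr L=\{\bar x\}$. Now apply Theorem 3.1 and Lemma 3.1.

ii) Let $Z(F,f)=\{(x,y):x\in\mathscr L,\ y\in\mathscr M(x)\}$. This set contains $\{x\}\times\mathscr M(x)$ for every minimizer $x$ of $\varphi$. Together with the proof of i), this shows that $(F,f)$ is tie-free exactly when $Z(F,f)$ is a singleton.

Under uniform convergence of the data and convergence of $x$, limits of lower level solutions are lower level solutions. By compactness, $\varphi(x)$ is therefore lower semicontinuous and $w(x)$ is upper semicontinuous in $(F,f,x)$. In particular, $m$ is upper semicontinuous in $(F,f)$. So $Z$ has a closed graph, and each set $\{(F,f):\operatorname{diam}Z(F,f)<1/k\}$ is open. □

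**Example 3.1.** Let $X=[-1,1]$, $Y=\{0,1\}$ and $f(x,y)=xy$. For $F=-x+3y$, the pair is tie-free with $\bar x=1$, although $\varphi(0)\neq w(0)$ and $w$ is not lower semicontinuous. For $F=x+3y$, we have $w(x)=x+3$ if $x\le0$ and $w(x)=x$ if $x>0$, so $(S)$ has no solution.

## 4. Almost Sure Existence of Solutions to Problem $(S)$

In Sections 4 and 5, $X$ is a compact subset of $\mathbb R^d$. After rescaling, we assume that $X$ and $Y$ have diameter at most $1$. Fix $\gamma\in(0,1)$.

### 4.1. The random costs

Define
$$T(z)=\min\{1,(2-16\operatorname{dist}(z,2\mathbb Z^d))_+\},\qquad J=\{0,\tfrac18,\dots,\tfrac{15}8\}^d,\qquad I=\{0,1,2,\dots\}\times J.$$
For $i=(k,j)\in I$, put
$$T_i(x)=T(2^kx-j),\qquad \lambda_i=(k+1)^{-1/4}2^{-k\gamma}.$$
Let $\mathbb P$ be the product Lebesgue measure on $\Omega=[0,1]^I$. The leader's random cost is
$$\xi_u(x)=\sum_{i\in I}u_i\lambda_iT_i(x),\qquad u\in\Omega.$$

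We have $\sum_k2^{-k\gamma}\min\{1,2^kr\}\le Cr^\gamma$. So the terms with $k\ge n$ have a sum of $C^{0,\gamma}$-norm $O(n^{-1/4})$, uniformly in $u$. Hence $u\mapsto\xi_u$ is continuous from the compact space $\Omega$ into $C^{0,\gamma}(X)$.

For every $k$ and $x$, there is $j\in J$ such that
$$T_{(k,j)}(x)=1,\qquad T_{(k,j)}(x')=0\quad\text{whenever }2^{-k-2}\le|x'-x|\le2^{-k}.\tag{2}$$
Indeed, choose $j$ so that $2^kx-j$ is within $1/16$ of a point of $2\mathbb Z^d$. The distance from $2^kx'-j$ to that point lies in $[3/16,17/16]$, so its distance to $2\mathbb Z^d$ exceeds $1/8$.

For the follower, let $(z_l,r_l)_{l\ge1}$ enumerate the pairs formed by a point of a countable dense subset of $Y$ and a rational number in $(0,1]$. Put
$$\chi_l(y)=2^{-l}(r_l-\operatorname{dist}(y,z_l))_+,\qquad \zeta_\theta=\sum_{l\ge1}\theta_l\chi_l,\qquad \theta\in\Theta=[0,1]^{\{1,2,\dots\}}.$$
We equip $\Theta$ with the product Lebesgue measure. The map $\theta\mapsto\zeta_\theta$ is continuous into $C^{0,1}(Y)$. Moreover,
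$$\text{if }y\ne y',\text{ then }\chi_l(y)=0<\chi_l(y')\text{ for some }l.\tag{3}$$

**Lemma 4.1.** *Let $A\subset X$ be nonempty and compact, and let $G:A\to\mathbb R$ be lower semicontinuous.*

*i) For almost every $u$, $G+\xi_u$ has a unique minimizer on $A$.*

*ii) Let $\varepsilon>0$ and $0<r\le1$. The probability that $G+\xi_u$ has three $\varepsilon$-minimizers on $A$ at mutual distances at least $r$ is at most*
$$C\varepsilon^2r^{-2\gamma}\big(1+\log_2(1/r)\big)^{1/2},$$
*where $C$ depends only on $d$ and $\gamma$.*

*Proof.* The minimum of $G+\xi_u$ is continuous in $u$, so the events used below are closed. If $x$ is an $\varepsilon$-minimizer for $u$ and $\tilde x$ is one for $\tilde u$, adding the two defining inequalities gives
$$\sum_i(\tilde u_i-u_i)\lambda_i\big(T_i(\tilde x)-T_i(x)\big)\le2\varepsilon.\tag{4}$$

i) Let $E_i$ be the event that $T_i$ takes both values $0$ and $1$ on the set of minimizers. If $u,\tilde u\in E_i$ agree outside coordinate $i$, then (4) with $\varepsilon=0$ gives $u_i=\tilde u_i$. By Fubini's theorem, $\mathbb P(E_i)=0$. By (2), nonuniqueness implies one of the events $E_i$.

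ii) For $i\ne i'$, let $E_{i,i'}$ be the event that there are $\varepsilon$-minimizers $x_1,x_2,x_3$ with
$$T_i(x_1)=T_i(x_2)=0,\quad T_i(x_3)=1,\qquad T_{i'}(x_1)=0,\quad T_{i'}(x_2)=1.$$
Let $u,\tilde u\in E_{i,i'}$ agree outside coordinates $i,i'$, with corresponding triples $(x_1,x_2,x_3)$ and $(\tilde x_1,\tilde x_2,\tilde x_3)$. Applying (4) to $(x_1,\tilde x_2)$ and $(x_2,\tilde x_1)$ gives $\lambda_{i'}|\tilde u_{i'}-u_{i'}|\le2\varepsilon$. Applying it to $(x_1,\tilde x_3)$ and $(x_3,\tilde x_1)$, and using $0\le T_{i'}\le1$, then gives $\lambda_i|\tilde u_i-u_i|\le4\varepsilon$. By Fubini's theorem,
$$\mathbb P(E_{i,i'})\le 8\varepsilon^2/(\lambda_i\lambda_{i'}).$$

Now take three $\varepsilon$-minimizers at mutual distances at least $r$, labelled so that $x_1,x_2$ are a closest pair. Let $R$ be the largest of the three distances. Both distances from $x_3$ lie in $[R/2,R]$. Choose $k,k'$ with
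$$2^{-k-1}<R\le2^{-k},\qquad 2^{-k'-1}<|x_1-x_2|\le2^{-k'}.$$
Applying (2) at $x_3$ and at $x_2$, we find $i=(k,j)$ and $i'=(k',j')$ with $u\in E_{i,i'}$. These indices differ because $T_i(x_2)\ne T_{i'}(x_2)$. Since $2^k,2^{k'}\le1/r$, the probability in question is at most
$$8\varepsilon^2\Big(16^d\sum_{2^k\le1/r}(k+1)^{1/4}2^{k\gamma}\Big)^2,$$
which gives the stated bound. □

### 4.2. Hölder constraints are almost never active

The following proposition is the key step. The constraint may have the same Hölder exponent as $\xi_u$, with an arbitrarily large constant.

**Proposition 4.1.** *Let $K\subset X$ be nonempty and compact, let $G:K\to\mathbb R$ be lower semicontinuous, and let $\tau\in C^{0,\gamma}(K)$. Let $B$ be the set of $(t,u)\in\mathbb R\times\Omega$ for which the problem*
$$\min\{G(x)+\xi_u(x):x\in K,\ \tau(x)\le t\}$$
*has a solution with $\tau(x)=t$. Then $B$ is a Borel set of measure zero for $dt\otimes\mathbb P$.*

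*Proof.* Let $H(t,u)$ be the value of this problem, and let $H^=(t,u)$ be the value under the constraint $\tau(x)=t$. Both are $+\infty$ when the constraint is infeasible, and both are lower semicontinuous by compactness. Hence $B=\{H=H^=<\infty\}$ is Borel. It lies in $[t_0,t_1]\times\Omega$, where $t_0=\min\tau$ and $t_1=\max\tau$.

*Step 1: reduction to a Lipschitz piece.* On $[t_0,\infty)\times\Omega$, the function $H$ is bounded. It is nonincreasing and lower semicontinuous in $t$, hence right-continuous in $t$. For an integer $N\geq1$, set
$$B_N=\{(t,u)\in B:|H(t',u)-H(t,u)|\le N|t'-t|\text{ for all }t'\ge t_0\}.$$
Rational $t'$ suffice here, so $B_N$ is Borel. Monotone functions are differentiable almost everywhere, so the sets $B_N$ cover $B$ up to a null set. Suppose, for a contradiction, that some $B_N$ has measure $\nu>0$.

For $s>0$, let $D_s$ be the set of $(t,u)$ such that $(t-s,u)$, $(t,u)$ and $(t+s,u)$ all belong to $B_N$. By continuity of translations in $L^1$, the measure of $D_s$ tends to $\nu$ as $s\to0$. On $D_s$, put
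$$\Delta_s(t,u)=H(t+s,u)+H(t-s,u)-2H(t,u).$$

*Step 2: an upper bound.* For each $u$, $H(\cdot,u)$ is $N$-Lipschitz on the $u$-section of $B_N$. Extend it from this section to $\mathbb R$ with the same Lipschitz constant and the same bound. Then multiply by a fixed compactly supported Lipschitz function equal to $1$ on $[t_0,t_1]$. The resulting functions $h_u$ have $\|h_u'\|_{L^2}$ bounded independently of $u$. By Plancherel's theorem,
$$\int_0^\infty\!\!\int_{\mathbb R}|h_u(t+s)+h_u(t-s)-2h_u(t)|^2\,dt\,\frac{ds}{s^3}=\|h_u'\|_{L^2}^2\int_0^\infty\frac{4(1-\cos s)^2}{s^3}\,ds,$$
and the last integral is finite. For each $u$, we have thus bounded the integral of $\Delta_s^2/s^3$ over $\{(s,t):(t,u)\in D_s\}$ by a constant independent of $u$. Therefore
$$\int_0^{1/2}\Big(\int_{D_s}\Delta_s^2\,dt\,d\mathbb P\Big)\frac{ds}{s^3}<\infty.\tag{5}$$

*Step 3: a lower bound.* Let $\Lambda\ge1$ be a Hölder constant of $\tau$. Fix $0<s\le1/2$, and fix $t$ such that the compact sets
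$$K_-=\{\tau=t-s\},\qquad K_0=\{\tau=t\},\qquad K_+=\{\tau=t+s\}$$
are nonempty. Their mutual distances are at least $r=(s/\Lambda)^{1/\gamma}$. Consider the random vector $V=(V_-,V_+)$ given by
$$V_\pm(u)=H^=(t\pm s,u)-H^=(t,u).$$

Given $c=(c_-,c_+)\in\mathbb R^2$, let $G_c$ equal $G$ on $K_0$ and $G-c_\pm$ on $K_\pm$. This function is lower semicontinuous on the union of the three sets. If $|V(u)-c|\le\varepsilon$, then each of the three sets contains a $2\varepsilon$-minimizer of $G_c+\xi_u$ on the union. Lemma 4.1 gives
$$\mathbb P(|V-c|\le\varepsilon)\le C_1\varepsilon^2s^{-2}\sqrt{\log(1/s)},$$
with $C_1$ independent of $t,s,c,\varepsilon$. Covering by squares, we obtain
$$\mathbb P(V\in E)\le C_1\operatorname{area}(E)\,s^{-2}\sqrt{\log(1/s)}$$
for every Borel set $E\subset\mathbb R^2$.

If $(t,u)\in D_s$ and $|\Delta_s(t,u)|\le\eta s$, then $|V_+|\le Ns$ and $|V_++V_-|\le\eta s$. These inequalities define a parallelogram of area $4N\eta s^2$. Integrating over $t\in[t_0,t_1]$, we see that the part of $D_s$ where $|\Delta_s|\le\eta s$ has measure at most $C_2\eta\sqrt{\log(1/s)}$, with $C_2>0$ independent of $s$ and $\eta$.

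Choose $\eta=\nu/(4C_2\sqrt{\log(1/s)})$. For small $s$, the set $D_s$ has measure at least $\nu/2$, so $|\Delta_s|>\eta s$ on a set of measure at least $\nu/4$. Hence
$$\int_{D_s}\Delta_s^2\,dt\,d\mathbb P\ge\frac{\nu^3}{64C_2^2}\,\frac{s^2}{\log(1/s)}.$$
Since $1/(s\log(1/s))$ is not integrable at $0$, this contradicts (5). □

### 4.3. The existence theorem

**Theorem 4.1.** *Let $X\subset\mathbb R^d$ be compact, $Y$ be compact metric, and $0<\gamma<1$. Let $F,f$ be continuous, and assume that for some $\Lambda$,*
$$|f(x,y)-f(x',y)|\le\Lambda|x-x'|^\gamma\qquad\text{for all }x,x'\in X,\ y\in Y.$$
*Let $\sigma>0$. Then, for almost every $(u,\theta)\in\Omega\times\Theta$, the pair*
$$\big(F(x,y)+\sigma\xi_u(x),\ f(x,y)+\sigma\zeta_\theta(y)\big)$$
*is tie-free. Its weak bilevel problem therefore has a unique solution, and (1) holds for every admissible scheme approximating this pair.*

*Proof.* Dividing $F$ and $f$ by $\sigma$, we may assume that $\sigma=1$. Let $\mathscr M_\theta$ be the solution map of the follower with objective $f+\zeta_\theta$. Its graph is closed in $\Theta\times X\times Y$.

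Fix integers $l,q\ge1$ such that the compact sets
$$Y_0=\{\chi_l=0\},\qquad Y_1=\{\chi_l\ge1/q\}$$
are nonempty. Let $N_{l,q}$ be the set of $(u,\theta)$ for which the strong problem of the perturbed pair has a solution $(\bar x,\bar y)$ with
$$\bar y\in Y_0,\qquad \mathscr M_\theta(\bar x)\cap Y_1\ne\emptyset.\tag{6}$$
The value of the strong problem, with or without the additional closed constraints (6), is lower semicontinuous in $(u,\theta)$. Since $N_{l,q}$ is the set where the two values agree, it is Borel. We show that it is null.

Fix all coordinates of $\theta$ except $t=\theta_l$, and write $f+\zeta_\theta=\tilde f+t\chi_l$. Define
$$v_0(x)=\min_{y\in Y_0}\tilde f(x,y),\qquad \tau(x)=\max_{y\in Y_1}\frac{v_0(x)-\tilde f(x,y)}{\chi_l(y)},$$
$$G(x)=\min\{F(x,y):y\in Y_0,\ \tilde f(x,y)=v_0(x)\},$$
$$K=\{x\in X:\tilde f(x,y)+\tau(x)\chi_l(y)\ge v_0(x)\text{ for all }y\in Y\}.$$
Then $\tau$ is $\gamma$-Hölder with constant $2q\Lambda$, $G$ is lower semicontinuous, and $K$ is compact. None of them depends on $t$ or $u$.

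Suppose that $(u,\theta)\in N_{l,q}$, with $(\bar x,\bar y)$ as in (6). Since $\bar y\in Y_0$ is an optimal answer, we have $\tilde f(\bar x,\bar y)=v_0(\bar x)$ and
$$\tilde f(\bar x,y)+t\chi_l(y)\ge v_0(\bar x)\qquad\text{for all }y\in Y.$$
By (6), equality holds at a point of $Y_1$. Thus $\tau(\bar x)=t$ and $\bar x\in K$.

Now let $x\in K$ with $\tau(x)\le t$. Then $\tilde f(x,\cdot)+t\chi_l\ge v_0(x)$ on $Y$, so every minimizer of $\tilde f(x,\cdot)$ over $Y_0$ belongs to $\mathscr M_\theta(x)$. The optimality of $(\bar x,\bar y)$ gives
$$G(x)+\xi_u(x)\ge F(\bar x,\bar y)+\xi_u(\bar x)\ge G(\bar x)+\xi_u(\bar x).$$
Hence $(t,u)$ belongs to the null set $B$ of Proposition 4.1. By Fubini's theorem, $N_{l,q}$ is null.

By (3), outside the countable union of the sets $N_{l,q}$, every solution $(\bar x,\bar y)$ of the strong problem satisfies $\mathscr M_\theta(\bar x)=\{\bar y\}$. Moreover, for each $\theta$, the function $x\mapsto\min_{y\in\mathscr M_\theta(x)}F(x,y)$ is lower semicontinuous. By Lemma 4.1 i), $\bar x$ is therefore unique for almost every $u$. The set of $(u,\theta)$ giving a tie-free pair is Borel by Proposition 3.2 ii), so it has full measure by Fubini's theorem. The last assertion is Proposition 3.2 i). □

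**Example 4.1.** Take the unsolvable problem $F=x+3y$, $f=xy$ of Example 3.1. For small $\sigma$ and every $(u,\theta)$, the perturbed follower still switches from $1$ to $0$ at an interior point of $X$. The perturbed function $w$ has a jump of size $3$ there and is not lower semicontinuous. Thus the hypotheses of [12, Theorem 4.1], [18, Theorem 5.2] and [6, Theorem 2] fail for every $(u,\theta)$. Yet the perturbed problem almost surely has a unique stable solution.

**Remark 4.1.** Theorem 4.1 extends to compact doubling metric spaces $X$. Choose $\gamma<\kappa<1$. By Assouad's theorem [3], $(X,\operatorname{dist}^\kappa)$ admits a bi-Lipschitz embedding into a Euclidean space, and the theorem applies there with exponent $\gamma/\kappa$.

## 5. The Exact Range of Exponents

We now construct problems whose unsolvability survives all perturbations of a prescribed regularity.

A *modulus* is an increasing concave bijection $\omega$ of $[0,1]$. It is subadditive and satisfies $\omega(cr)\ge c\,\omega(r)$ for $c\in[0,1]$. In particular, $\omega(r)\ge r$. A function $h$ *has modulus* $k\omega$ if $|h(z)-h(z')|\le k\omega(\operatorname{dist}(z,z'))$ for all $z,z'$. We consider moduli $a,b$ satisfying the following assumption.

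- **(M)** Either $a(r)=b(r)=r$, or $b/a^\rho$ is nonincreasing on $(0,1]$ for some $\rho\in(0,1)$.

**Lemma 5.1.** *Under (M), there are a closed set $C\subset[0,1]$ containing $0$ and $1$, and functions $G,g$ on $[0,1]$ having constant multiples of $a,b$ as respective moduli, such that*

*i) $G(s)-G(c)>a(s-c)$ whenever $c\in C$ and $c<s\le1$;*

*ii) $g(s)-g(c)<-2b(s-c)$ whenever $s\notin C$ and $c=\max(C\cap[0,s])$;*

*iii) $g(0)<-1$ and $g(1)>1$.*

*Proof.* If $a(r)=b(r)=r$, take $C=[0,1]$, $G(s)=2s$ and $g(s)=3(s-\frac12)$.

Otherwise, choose $\kappa\in(2^{-1/\rho},\frac12)$, and put
$$\delta=\min\{1-2\kappa,\ 2\kappa^\rho-1\},\qquad \ell_k=a^{-1}(\kappa^k),\qquad \ell_k'=\ell_k-2\ell_{k+1}.$$
Concavity gives $\ell_{k+1}\le\kappa\ell_k$, so $\ell'_k\ge\delta\ell_k$. Starting from $[0,1]$, remove from each interval of generation $k$, which has length $\ell_k$, its open middle interval of length $\ell'_k$. Call the removed intervals *gaps*, and let $C$ be the resulting Cantor set.

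For $\omega\in\{a,b\}$, set
$$c_k^\omega=\frac{\omega(\ell_k)-2\omega(\ell_{k+1})}{\omega(\ell'_k)}.$$
We have $\delta\omega(\ell_k)\le\omega(\ell'_k)\le\omega(\ell_k)$ and $a(\ell_{k+1})=\kappa a(\ell_k)$. By (M), $b(\ell_{k+1})\ge\kappa^\rho b(\ell_k)$. Therefore
$$|c_k^\omega|\le1/\delta,\qquad c_k^a\ge\delta,\qquad c_k^b\le-\delta.$$

Define $h=h_\omega$ recursively, starting with $h(0)=0$ and $h(1)=1$. Suppose that $[p,q]$ is an interval of generation $k$ with $h(q)-h(p)=\omega(\ell_k)$, and let $(p',q')$ be the gap removed from it. Put
$$h(s)=h(p)+\omega(\ell_{k+1})+c_k^\omega\,\omega(s-p')\qquad\text{for }s\in[p',q'].$$
Then $h(p')-h(p)=h(q)-h(q')=\omega(\ell_{k+1})$, so the recursion continues. All new values lie in $[h(p),h(q)]$. By induction, so do all values defined later in $[p,q]$.

Let $s<s'$ be endpoints of intervals of the construction, and let $k$ be the last generation in which they share an interval. Then $\ell'_k\le s'-s\le\ell_k$, whence
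$$|h_\omega(s')-h_\omega(s)|\le\omega(\ell_k)\le\omega(s'-s)/\delta,$$
$$h_a(s')-h_a(s)\ge a(\ell_k)-2a(\ell_{k+1})\ge\delta a(s'-s).\tag{7}$$
On the closure of each gap, $h_\omega$ has modulus $\omega/\delta$ by subadditivity. Splitting an interval into at most three pieces shows that $h_\omega$ has modulus $3\omega/\delta$ on its dense domain. It therefore extends to $[0,1]$ with this modulus, and the inequality $h_a(s')-h_a(s)\ge\delta a(s'-s)$ from (7) extends to all $s<s'$ in $C$.

On a gap with left endpoint $c$, we have
$$h_a(s)-h_a(c)\ge\delta a(s-c),\qquad h_b(s)-h_b(c)\le-\delta b(s-c).$$
By (7) and subadditivity, the first inequality holds for all $c\in C$ and $s>c$. It remains to take $G=\frac2\delta h_a$ and $g=\frac3\delta(h_b-\frac12)$. □

**Proposition 5.1.** *Assume (M). Let $X$ contain a nondegenerate segment, and let $Y$ have at least two points. There are $F,f$, having constant multiples of $a,b$ as respective moduli, with the following property. Whenever $\Phi$ has modulus $a$ and $\psi$ has modulus $b$ on $X\times Y$, problem $(S)$ for $(F+\Phi,f+\psi)$ has no solution.*

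*Proof.* Let $s\mapsto x(s)$, $s\in[0,1]$, be an affine parametrization of the segment. Since $\operatorname{diam}X\le1$, it is $1$-Lipschitz. Choose a Lipschitz map $\pi:X\to[0,1]$ with $\pi(x(s))=s$, and write $\hat x=x(\pi(x))$.

Take $y_0\ne y_1$ in $Y$ and a Lipschitz function $e:Y\to[0,1]$ with $e(y_0)=0$ and $e(y_1)=1$. Put $D(y)=\operatorname{dist}(y,\{y_0,y_1\})$. With $C,G,g$ from Lemma 5.1, define
$$\hat G(x)=G(\pi(x))+a(|x-\hat x|),\qquad \hat g(x)=g(\pi(x))-2b(|x-\hat x|),$$
$$F(x,y)=\hat G(x)+A(1-e(y)),\qquad f(x,y)=-e(y)\hat g(x)+A\,b(D(y)),$$
where
$$A>1+\max\{\max\hat G-\min\hat G,\ \|\hat g\|_\infty\operatorname{Lip}(e)\}.$$
These functions have the required moduli. Let $\Phi,\psi$ be as in the statement. Their oscillations are at most $1$. Below, $\mathscr M$ and $w$ refer to the perturbed pair.

If $D(y)>0$, replacing $y$ by a nearest point of $\{y_0,y_1\}$ decreases $f+\psi$ by at least
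$$\big(A-1-\|\hat g\|_\infty\operatorname{Lip}(e)\big)\,b(D(y))>0.$$
Hence $\mathscr M(x)\subset\{y_0,y_1\}$. Put
$$Q(x)=\hat g(x)+\psi(x,y_0)-\psi(x,y_1),\qquad W(x)=\hat G(x)+\Phi(x,y_1).$$
If $Q(x)>0$, then $\mathscr M(x)=\{y_1\}$ and $w(x)=W(x)$. If $Q(x)\le0$, then $y_0\in\mathscr M(x)$, and $w(x)>\max_XW$ by the choice of $A$. The definitions of $\hat g$ and $\hat G$ also give
$$Q(\hat x)\ge Q(x),\qquad W(\hat x)\le W(x).\tag{8}$$

By Lemma 5.1 iii), $Q(x(0))<0<Q(x(1))$. Let
$$c=\inf\{s:Q(x(s))>0\}.$$
Then $Q(x(c))=0$, and $Q(x(s))\le0$ for $s\le c$. If $c\notin C$, Lemma 5.1 ii) gives $Q(x(c'))>Q(x(c))=0$ for $c'=\max(C\cap[0,c])$, which is impossible. Thus $c\in C$, and Lemma 5.1 i) gives
$$W(x(s))>W(x(c))\qquad\text{for all }s>c.$$

If $Q(x)>0$, then (8) yields $\pi(x)>c$, so $w(x)\ge W(\hat x)>W(x(c))$. If $Q(x)\le0$, then again $w(x)>W(x(c))$. On the other hand, there are $s_n\downarrow c$ with $Q(x(s_n))>0$, and $w(x(s_n))\to W(x(c))$. So the infimum of $w$ is $W(x(c))$, and it is not attained. □

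We can now prove the main result.

**Theorem 5.1.** *Let $X\subset\mathbb R^d$ be compact, let $Y$ be compact metric, and let $\alpha,\beta\in[0,1]$.*

*i) Suppose that $\alpha<\beta$ or $0<\alpha=\beta<1$. Then the tie-free pairs form a prevalent, dense $G_\delta$ subset of $E_{\alpha,\beta}$. Thus, for almost every $(F,f)\in E_{\alpha,\beta}$, problem $(S)$ has a unique solution, and (1) holds for every admissible scheme.*

*ii) Suppose that $\alpha>\beta$ or $\alpha=\beta\in\{0,1\}$, that $X$ contains a nondegenerate segment, and that $Y$ has at least two points. Then the set $\mathscr U$ of pairs for which $(S)$ has no solution contains a translate of every compact subset of $E_{\alpha,\beta}$. In particular, solvability is not prevalent. If $\beta>0$, then $\mathscr U$ has nonempty interior.*

*Proof.* i) Choose $\gamma\in(0,1)$ with $\alpha\le\gamma\le\beta$. The map $(u,\theta)\mapsto(\xi_u,\zeta_\theta)$ is continuous from the compact space $\Omega\times\Theta$ into $E_{\alpha,\beta}$. The image of the product measure is therefore a compactly supported Borel probability measure. Every pair in $E_{\alpha,\beta}$ satisfies the assumptions of Theorem 4.1. That theorem, Proposition 3.2 and Remark 2.1 give the result.

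ii) The set $\mathscr U$ is invariant under multiplication by positive constants.

If $\beta>0$, take $a(r)=r^\alpha$ and $b(r)=r^\beta$. Assumption (M) holds, with $\rho=\beta/\alpha$ when $\alpha>\beta$. By Proposition 5.1, $\mathscr U$ contains a ball. By scaling, it contains balls of every radius, hence a translate of every compact set.

If $\beta=0$, let $\mathscr K\subset E_{\alpha,0}$ be compact. The components of its elements are uniformly bounded and equicontinuous. Take the least concave majorant of their common modulus of continuity, add the identity, and normalize. This gives a modulus $\omega$ such that all these components have a fixed multiple of $\omega$ as a modulus. Set
$$(a,b)=(\omega,\omega^{1/2})\quad\text{if }\alpha=0,\qquad (a,b)=(r^\alpha,\omega^{\alpha/2})\quad\text{if }\alpha>0.$$
In both cases $b\ge\omega$. Assumption (M) holds with $\rho=1/2$, using in the second case that $\omega(r)/r$ is nonincreasing.

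For large $k$, every pair in $k^{-1}\mathscr K$ has moduli $(a,b)$. Proposition 5.1 gives $(F,f)\in E_{\alpha,0}$ with $(F,f)+k^{-1}\mathscr K\subset\mathscr U$. Hence $k(F,f)+\mathscr K\subset\mathscr U$. Remark 2.1 completes the proof. □

## 6. Conclusions

The linking assumptions of [12] can be replaced by condition (T), which is necessary and sufficient for stability when the data are continuous on compact metric spaces. For a compact leader's set in $\mathbb R^d$ and a compact metric follower's set, no linking assumption is needed for almost every pair in $C^{0,\alpha}\times C^{0,\beta}$ when $\alpha<\beta$ or $0<\alpha=\beta<1$. The solution is then unique, and the regularized perturbed problems recover it with no relation between the tolerances and the size of the perturbations. If the leader's set contains a segment and the follower has two strategies, this range is exact, including both endpoints of the diagonal.

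Theorem 5.1 i) concerns almost all data, and it does not assert that a given problem is solvable. For an individual problem, one must check (T) or apply the small random perturbation of Theorem 4.1. We have not treated prevalence for leader's sets that are not doubling, or for follower's constraints that depend on $x$.
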